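# What Lipschitz Learning on Graphs Can Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value that the lex-minimizer assigns to a vertex is monotone in the given labels and commutes with affine changes of them. We prove a converse: every function of the labels with these two properties can be approximated uniformly by the value at a vertex of an unweighted graph. A strictly increasing one is attained exactly in some weighted graph if and only if it is piecewise linear. The approximation theorem also holds for $p$-Laplacian minimization for every $p>1$ other than $2$, and for absolutely minimal Lipschitz extensions from finite subsets of the plane. Our constructions show that approximating the lex-minimizer is P-hard, even in unweighted graphs with two labels.

## 1 Introduction

Let $G=(V,E,\ell)$ be an undirected graph with positive edge lengths, in which terminals $t_1,\dots,t_k$ carry labels $v\in\mathbb R^k$. For $1<p<\infty$, $p$-Laplacian learning extends the labels to the vector $u_p[v]\in\mathbb R^V$ that minimizes
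$$\sum_{(x,y)\in E}\ell(x,y)^{-p}\,|u(x)-u(y)|^p. \tag{1}$$
Lipschitz learning uses the limit $u_\infty[v]$ as $p\to\infty$. This is the *lex-minimizer* studied by Kyng, Rao, Sachdeva and Spielman (2015), whose paper we cite as KRSS.

Fix a vertex $x$ and regard the prediction $F(v)=u_p[v](x)$ as a function of the labels. We call $F$ a **$p$-response**. Theorem 3.6 of KRSS says that every $\infty$-response satisfies
$$v\le w\ \Rightarrow\ F(v)\le F(w),\qquad\quad F(cv+b\mathbf 1)=cF(v)+b\quad(b,c\in\mathbb R). \tag{2}$$
We call any function satisfying (2) a **rule**, and we ask which rules are responses.

For $p=2$ the answer is the weighted averages. One might expect a narrow answer for $p=\infty$ as well. In an unweighted graph each unlabeled vertex looks only at its two extreme neighbors, and the median of three labels, which discards the extremes, is not the response of any graph. We show that, up to arbitrarily small error, (2) is nevertheless the only constraint.

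### 1.1 Contributions

**Approximation:** For each $p\in(1,\infty]$ other than $2$, the $p$-responses of unweighted graphs are dense in the set of all rules (Section 4).

**Exact realization:** A strictly increasing rule is an $\infty$-response if and only if it is piecewise linear (Section 5). For example, there is one unweighted graph in which a vertex receives exactly $0.99\cdot\text{median}+0.01\cdot\text{mean}$ of three labels, whatever the labels are.

**Euclidean space:** If a label may be placed at several points, every rule can be approximated in $\mathbb R^d$, $d\ge2$, just by choosing where to place them (Section 6).

**Hardness:** For each $p\ne2$, approximating a prediction is P-hard, and deciding whether a given number of label changes can reverse it is NP-hard. Lex-minimization remains P-hard in unweighted graphs (Section 7).

### 1.2 Relation to Prior Work

Questions about the possible responses of a network are classical in the linear case; see Curtis, Ingerman and Morrow (1998). Work on Lipschitz learning has concentrated on algorithms (Lazarus et al., 1999; KRSS) and continuum limits (Calder, 2017; Bungert, Calder and Roith, 2021). We know of no earlier description of the responses for any $p\in(1,\infty]$ other than $2$.

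The closest results concern nonlinear harmonic measure, which is the response to $0/1$ labels. Kaufman, Llorente and Wu (2003) showed that on directed trees a union of null sets can have positive measure. Llorente, Manfredi and Wu (2005), building on work of Wolff, covered the boundary of a half-plane by finitely many null sets for each finite $p\ne2$. Lemma 4.1 is a finite, three-set form of this phenomenon, and its use of the law of large numbers is in the same spirit. Those papers show that one inequality, subadditivity, fails. We show that on finite undirected graphs every closed condition not implied by (2) fails.

Scellier and Mishra (2023) proved that networks of resistors, diodes, sources and amplifiers approximate all continuous functions. We use their device of separating edge weights by large factors, so that influence travels mostly in one direction. Our graphs have no diodes or amplifiers, and our exact theorem requires removing the error that this device leaves. A recent preprint (arXiv:2612.22878) proves that three-terminal networks with a finite exponent cannot in general be compressed to bounded size.

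Monotone maps that commute with translations have min–max representations (Kolokoltsov, 1992), as do piecewise linear functions (Ovchinnikov, 2002). Minimum and maximum are not rules, so we use medians. Lemma 4.2 combines Ovchinnikov's segment argument with the interpolation argument of Baker and Pixley (1975). Theorem 4.3 is analogous to the theorem of Leshno et al. (1993) that any non-polynomial activation function is universal.

## 2 Notation and Basic Definitions

**Graphs.** Graphs are finite, and every component contains a terminal. By Theorem 3.10 of KRSS, $u_\infty[v]$ is the only extension $u$ of the labels such that, at every non-terminal $x$,
$$\max_{y\sim x}\frac{u(y)-u(x)}{\ell(x,y)}=\max_{y\sim x}\frac{u(x)-u(y)}{\ell(x,y)}. \tag{3}$$
A path of $m$ edges of length $\ell$ acts as one edge of length $m^{1-1/p}\ell$. We allow parallel edges, since replacing every edge by two copies in series removes them and changes no response.

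**Rules.** From (2), every rule is odd and satisfies
$$F(v)-F(w)\le\max_i\,(v_i-w_i). \tag{4}$$
So it is $1$-Lipschitz in the maximum norm and lies between its smallest and largest inputs. Compositions of rules are rules. We measure distance by
$$\|F-F'\|=\max_{v\in[0,1]^k}|F(v)-F'(v)|.$$
By (4), pointwise convergence of rules implies convergence in this distance.

The **linear rules** are the maps $v\mapsto q\cdot v$ with $q$ a probability vector. A rule is **piecewise linear** if at every point it agrees with one of finitely many linear functions. It is **strictly increasing** if raising any one label always raises its value.

We write $\bar v$ for the mean of $v$, $\operatorname{med}$ for the median of three numbers, and
$$\operatorname{mid}(v)=\tfrac12(\max v+\min v),\qquad \operatorname{osc}(v)=\max v-\min v,\qquad F_\delta(v)=(1-\delta)F(v)+\delta\bar v.$$

**Circuits.** A **gate** with lengths $d_1,\dots,d_r$ is the $p$-response at the center of a star with those edge lengths. For $p=\infty$, its value on inputs $a_1,\dots,a_r$ is the unique $z$ with
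$$\max_i\,(a_i-z)/d_i=\max_i\,(z-a_i)/d_i. \tag{5}$$
A gate is **uniform** if all $d_i=1$. Uniform gates compute $\operatorname{mid}$ when $p=\infty$. For every $p$, two-input gates compute all averages $\lambda a_1+(1-\lambda)a_2$ with $0<\lambda<1$.

A **circuit** is a sequence of gates $z_1,\dots,z_s$ whose inputs are terminals or earlier gates, with repetition allowed. Evaluating them in order gives their **true values**. The circuit computes the true value of $z_s$.

## 3 Basic Properties of Responses

The proofs for this section are in Appendix A.

**Proposition 3.1.** *Every $p$-response is a rule. Every $\infty$-response is piecewise linear. The rule $\operatorname{med}$ is not an $\infty$-response.*

To turn a circuit into a graph, choose $L\ge1$ and positive scales with $L_{j+1}\ge L\cdot L_j$. Join $z_j$ to its $i$th input by an edge of length $L_jd_i$. Let $m$ be the number of edges, and let $\kappa=d_{\max}/d_{\min}$ be the ratio of the extreme gate lengths in the circuit.

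**Lemma 3.2.** *Let $u=u_p[v]$ in this graph, and put $\rho=\kappa\operatorname{osc}(v)/L$.*

1. *If $p=\infty$, then at each gate $z$ with inputs $y_1,\dots,y_r$, either $u(z)$ is exactly the gate applied to $u(y_1),\dots,u(y_r)$, or $|u(y_i)-u(z)|\le\rho$ for all $i$.*
2. *For every $p$, each $u(z)$ is within $C_p\,s\,m^{1/p}\rho$ of the true value of $z$, where $C_p$ depends only on $p$.*

## 4 Approximating Every Rule

We first build an approximate median from a nonlinear rule, and then build all rules from medians. Both lemmas are proved in Appendix B.

**Lemma 4.1.** *Let $\nu$ be a three-input rule with $\nu(e_1)+\nu(e_2)+\nu(e_3)=1+3\gamma$, where $\gamma\ne0$. For every $N\ge1$, a circuit of $O(N^3)$ copies of $\nu$ computes a rule within $2e^{-2\gamma^2N}$ of $\operatorname{med}$.*

A **median expression** is a rule obtained from linear rules by repeated use of $\operatorname{med}$.

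**Lemma 4.2.** *Every rule is a limit of median expressions. Every piecewise linear rule is a median expression in its own linear pieces.*

**Theorem 4.3.** *Let $\mathcal A$ be a family of rules, of all arities, closed under composition and limits. If $\mathcal A$ contains the coordinate projections, the midpoint $(a+b)/2$, and one nonlinear rule, then it contains every rule.*

**Proof.** Repeated midpoints and limits give all linear rules. A nonlinear rule $\mu\in\mathcal A$ is homogeneous, so it is not additive. Hence there are vectors with $a^1+a^2+a^3=0$ and $\sum_i\mu(a^i)\ne0$. Scale them to have entries in $[-\frac13,\frac13]$, and put
$$\nu(v_1,v_2,v_3)=\mu\Big(\sum_{i=1}^3v_i\big(\tfrac13\mathbf 1+a^i\big)\Big).$$
Each argument of $\mu$ is a linear rule in $v$, so $\nu\in\mathcal A$. Also $\sum_i\nu(e_i)=1+\sum_i\mu(a^i)\ne1$. Lemma 4.1 gives $\operatorname{med}\in\mathcal A$, and Lemma 4.2 finishes the proof. ∎

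**Theorem 4.4 (Approximation).** *Let $p\in(1,\infty]$, $p\ne2$. For every rule $F$ and $\epsilon>0$, some vertex of an unweighted graph has a $p$-response within $\epsilon$ of $F$.*

**Proof.** The uniform three-input gate is symmetric, and its value at $e_1$ is $1/(1+2^{1/(p-1)})\ne1/3$. So it is nonlinear. By Theorem 4.3, circuits of uniform gates compute a dense set of rules. Apply Lemma 3.2 with $L_j=m_j^{1-1/p}$ for rapidly increasing integers $m_j$. Then replace each edge of length $L_j$ by a path of $m_j$ unit edges. ∎

## 5 Exact Realization by Lex-Minimizers

In this section $p=\infty$ and $k\ge2$. The lemmas are proved in Appendix C.

**Theorem 5.1 (Exact realization).** *For every piecewise linear rule $F$ and $0<\delta<1$, the rule $F_\delta$ is an $\infty$-response. If $\delta$ and the pieces of $F$ are rational, the graph can be unweighted. Consequently, a strictly increasing rule is an $\infty$-response if and only if it is piecewise linear.*

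By Proposition 3.1, the first statement fails for $\delta=0$. To prove it we must remove two errors: the one in the median circuit, and the one made in passing from a circuit to a graph.

### 5.1 Exact Circuits

**Lemma 5.2.** *For $0<\delta<1$, some circuit computes $\operatorname{med}_\delta$ exactly.*

Using $\operatorname{med}_\delta$ in a median expression leaves unwanted nonlinear terms. We cancel them by evaluating the same terms on labels reflected about their mean.

**Lemma 5.3.** *For every piecewise linear rule $F$ and $0<\delta<1$, some circuit computes $F_\delta$ exactly.*

### 5.2 Circuits That Tolerate Feedback

Taking $L$ large does not suffice to make a graph agree with its circuit. When the inputs of a gate nearly coincide, later vertices can pull it away from its true value. For $k\ge3$, the inputs of every two-input gate coincide at some nonconstant $v$, because their difference is odd and continuous. We therefore design circuits whose outputs are unaffected by these failures.

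Let $H=\{v:\sum_iv_i=0\}$ and $K=\{v\in H:\|v\|_2^2=2\}$. A rule is determined by its values on $K$.

**Definition 5.4.** A **$\rho$-run** of a circuit on input $v$ gives $t_i$ the value $v_i$ and gives each gate a value so that one of the following holds: the gate is evaluated exactly on the values of its inputs, or all of those values are within $\rho$ of its own.

A function $F$ is **firm** if there are a circuit and a $\rho>0$ such that every $\rho$-run on every $v\in K$ outputs $F(v)$. It is **robust** if $F(v)+a\cdot v$ is firm for all sufficiently small $a\in H$.

By part 1 of Lemma 3.2, every firm rule is an $\infty$-response.

**Lemma 5.5.** *Every linear rule with positive coefficients is firm, and hence robust.*

**Lemma 5.6.** *A gate applied to robust rules gives a robust rule.*

**Proof of Theorem 5.1.** Write $1-\delta=(1-\delta_1)(1-\delta_2)$ with $\delta_1,\delta_2\in(0,1)$. Take a circuit for $F_{\delta_1}$ from Lemma 5.3, and replace its $i$th input by $(1-\delta_2)v_i+\delta_2\bar v$. By (2), the output is now $F_\delta$. The new inputs are robust by Lemma 5.5, so $F_\delta$ is robust by Lemma 5.6. It is therefore an $\infty$-response.

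For rational data, every parameter in Appendix C can be chosen rational. This includes the net used in Lemma 5.5: the sphere $K$ contains $e_1-e_2$, so its rational points are dense. We then scale the lengths to integers and subdivide.

Finally, suppose $F$ is strictly increasing and piecewise linear. All coefficients of its pieces are at least $\delta/k$ for some $\delta\in(0,1)$. So $F'=(F-\delta\bar v)/(1-\delta)$ is a piecewise linear rule, and $F=F'_\delta$. The converse is in Proposition 3.1. ∎

## 6 Labeled Points in Euclidean Space

The continuum limit of Lipschitz learning on geometric graphs is the absolutely minimal Lipschitz extension (AMLE). The next theorem shows that Euclidean geometry imposes no further constraint on the dependence on labels.

**Theorem 6.1.** *Let $d\ge2$, let $F$ be a $k$-input rule, and let $\epsilon>0$. There are a finite subset $Q$ of the open unit ball of $\mathbb R^d$ and a coloring $c:Q\to\{1,\dots,k\}$ with the following property. For every $v\in[0,1]^k$, the AMLE $u$ of the labels $u(a)=v_{c(a)}$ satisfies*
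$$|u(x)-F(v)|\le\epsilon\qquad\text{for all }|x|\ge1.$$

Seen from far away, a cluster of labeled points acts as a single point whose label is the limit of its AMLE at infinity. Nesting clusters therefore composes rules, and Theorem 4.3 applies. The proof is in Appendix D.

## 7 Hardness for $p\ne2$

The $2$-Laplacian minimizer solves a linear system, so it can be computed in NC (Csanky, 1976). So can an extension that minimizes only the largest gradient, by all-pairs shortest paths. The next theorem puts the lex-minimizer with maximum flow (Goldschlager, Shaw and Staples, 1982) among the problems that have no such parallel algorithm unless $\mathrm P=\mathrm{NC}$. Lengths are integers written in binary, and P-hardness is under logspace reductions. Proofs are in Appendix E.

**Theorem 7.1.** *The following problems are P-hard for graphs with two terminals, labeled $0$ and $1$.*

1. *For any fixed $p\in(1,\infty]$ with $p\ne2$, deciding whether $u_p(x)\ge2/3$ or $u_p(x)\le1/3$.*
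2. *For any fixed $\epsilon>0$, approximating $u_\infty(x)$ within $n^{-\epsilon}$ in an unweighted graph on $n$ vertices.*

KRSS found that $l_0$-regularization of the labels is easy for the maximum gradient and NP-hard for the $2$-Laplacian. For $l_0$-sensitivity of a prediction the roles are reversed. When $p=2$, one finds the most influential labels by sorting the coefficients of the response.

**Theorem 7.2.** *Fix $p\in(1,\infty]$ with $p\ne2$. Given a graph with $0/1$ labels, a vertex $x$ and a budget $b$, it is NP-hard to decide whether flipping some set of at most $b$ labels makes $u_p(x)\ge2/3$, or every such set leaves $u_p(x)\le1/3$.*

The argument for monotonicity in KRSS divides a segment of labelings into finitely many intervals, on each of which the same sequence of paths is fixed. Exponentially many intervals can be needed.

**Theorem 7.3.** *For every $j\ge1$ there is a graph with three terminals and $O(j)$ vertices that has an $\infty$-response with at least $2^j$ affine parts along the segment $v=(0,t,1)$, $0\le t\le1$.*

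**Conclusion.** The two properties in (2) describe the closure of the set of $p$-responses for every $p\in(1,\infty]$ except $2$. For lex-minimizers we have also determined the strictly increasing responses exactly. We have not classified the remaining piecewise linear rules: $\operatorname{mid}$ is a response and $\operatorname{med}$ is not. Nor have we tried to minimize the sizes of the graphs in Theorems 4.4 and 5.1.

## A Basic Properties of Responses

**Proof of Proposition 3.1.** Let $p<\infty$. The second condition in (2) follows from uniqueness of the minimizer. For the first, let $v\le v'$, $u=u_p[v]$ and $u'=u_p[v']$. By convexity of $|\cdot|^p$, the energies (1) of $\min(u,u')$ and $\max(u,u')$ sum to at most those of $u$ and $u'$. These two functions extend $v$ and $v'$ respectively, so uniqueness gives $\min(u,u')=u$. Both conditions pass to the limit $p\to\infty$.

By Theorem 3.3 of KRSS, $u_\infty[v]$ is obtained by repeating the following step. Take a steepest path whose ends have values and in which every edge has an endpoint without a value, and interpolate linearly along it. This path is simple if its gradient is nonzero, and otherwise it can be taken to have two edges. So finitely many sequences of paths suffice for all $v$. Each sequence gives a linear function of $v$.

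Finally, $\operatorname{med}$ is not the response at a terminal. If $x$ is a non-terminal, choose $t_i$ reachable from $x$ through non-terminals. By (3), if the nonnegative function $u_\infty[e_i]$ vanishes at a non-terminal, it vanishes at all its neighbors. Hence $u_\infty[e_i](x)>0=\operatorname{med}(e_i)$. ∎

**Proof of Lemma 3.2.** We may assume $\min v=0$ and $\max v=1$, so $0\le u\le1$. Fix $z=z_j$, and let $z^*$ be its gate applied to $u(y_1),\dots,u(y_r)$. Edges from $z$ to later gates have length at least $LL_jd_{\min}$.

Let $p=\infty$, and let $g$ be the common value of the two sides of (3) at $z$. If $g>1/(LL_jd_{\min})$, both maxima are attained on input edges, so $u(z)=z^*$. Otherwise $|u(y_i)-u(z)|\le gL_jd_{\max}\le\rho$ for all $i$. This proves part 1. In both cases $|u(z)-z^*|\le\rho$.

Let $p<\infty$ and $\phi(a)=|a|^{p-1}\operatorname{sign}(a)$. Optimality at $z$ gives
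$$\Big|\sum_id_i^{-p}\phi\big(u(z)-u(y_i)\big)\Big|\le m\,(Ld_{\min})^{-p}.$$
The sum vanishes when $u(z)$ is replaced by $z^*$. There is a $c_p>0$ with $\phi(a+h)-\phi(a)\ge c_ph^p$ whenever $a,a+h\in[-1,1]$ and $0\le h\le1$. Therefore $|u(z)-z^*|\le(m/c_p)^{1/p}\rho$.

By (4), the errors of the $s$ gates at most add up. This proves part 2. ∎

## B Median Circuits

**Proof of Lemma 4.1.** Put $\theta_i=\nu(e_i)\in[0,1]$. Make a node for each $n\in\mathbb Z_{\ge0}^3$ with $|n|=n_1+n_2+n_3\le N$. If $|n|<N$, node $n$ applies $\nu$ to the nodes $n+e_1$, $n+e_2$, $n+e_3$.

If $|n|=N$, then $\sum_i(n_i-\theta_iN)=-3\gamma N$. So some $i$ has $|n_i-\theta_iN|\ge|\gamma|N$, and we identify node $n$ with the input $t_i$ for one such $i$. Let $M$ be the rule computed at node $0$.

Fix $i$, give the circuit the input $e_i$, and define
$$b(n)=\Pr\Big[\,\big|n_i+\operatorname{Bin}(N-|n|,\theta_i)-\theta_iN\big|\ge|\gamma|N\Big].$$
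When $|n|=N$, $b(n)$ is at least the value of node $n$. When $|n|<N$, the number $b(n+e_j)$ is the same for both $j\ne i$. So (2) gives
$$\nu\big(b(n+e_1),b(n+e_2),b(n+e_3)\big)=\theta_i\,b(n+e_i)+(1-\theta_i)\,b(n+e_j)=b(n).$$
By monotonicity and Hoeffding's inequality, $M(e_i)\le b(0)\le2e^{-2\gamma^2N}$.

Now let $v\in[0,1]^3$ have its largest entry at $i$ and its smallest at $j$. Then
$$\operatorname{med}(v)\mathbf 1-e_j\le v\le\operatorname{med}(v)\mathbf 1+e_i,$$
so $-M(e_j)\le M(v)-\operatorname{med}(v)\le M(e_i)$. ∎

**Proof of Lemma 4.2.** Let $F$ be a rule. Suppose $X_1,\dots,X_N\subseteq\mathbb R^k$ are such that, for all $i,j$, some linear rule is at least $F$ on $X_i\cup X_j$. We claim that some median expression $f$ in these linear rules is at least $F$ on $X=\bigcup_iX_i$.

This is immediate for $N\le2$. For $N\ge3$, induction gives $f_1,f_2,f_3$, where $f_i\ge F$ on all the sets except possibly $X_i$. Then $f=\operatorname{med}(f_1,f_2,f_3)$ works. If moreover $X=-X$, oddness gives $f=F$ on $X$.

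*General rules.* For $v,w\in\mathbb R^k$ and $0\le\lambda\le1$, (4) gives
$$\lambda F(v)+(1-\lambda)F(w)=F(\lambda v)-F(-(1-\lambda)w)\le\max_i\big(\lambda v_i+(1-\lambda)w_i\big).$$
By the minimax theorem, some probability vector $q$ has $q\cdot v\ge F(v)$ and $q\cdot w\ge F(w)$. So the claim applies to singletons. Taking $X$ to be a finite $\epsilon$-net of $[0,1]^k$ together with its negative gives $\|f-F\|\le2\epsilon$.

*Piecewise linear rules.* Cut $\mathbb R^k$ along the hyperplanes on which two of the defining linear functions agree, and let the $X_i$ be the open cells. Their union is symmetric and dense. On each cell the linear functions have a fixed order, and by continuity $F$ equals a single one of them. We call those that occur in this way the *pieces* of $F$. By (2), they are linear rules.

Take $a\in X_i$ and $b\in X_j$. Along the segment from $a$ to $-b$, the function $F$ has finitely many affine parts, each given by a piece. Subtract the chord to obtain $g:[0,1]\to\mathbb R$ with $g(0)=g(1)=0$.

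Some part of $g$ contains a zero and has nonpositive slope. If $g$ is positive somewhere, take the part ending at the next zero. If $g$ is negative somewhere, take the part starting at the preceding zero. If $g=0$, take any part.

The affine extension of this part is nonnegative at $0$ and nonpositive at $1$. So its piece $q$ satisfies $q\cdot a\ge F(a)$ and $q\cdot(-b)\le F(-b)$, that is, $q\cdot b\ge F(b)$. The order of the pieces is fixed on each cell, so $q\cdot v\ge F(v)$ throughout $X_i\cup X_j$. The claim gives $f=F$ on a dense set, and hence everywhere. ∎

## C Exact Realization Proofs

**Proof of Lemma 5.2.** For $\xi\in\mathbb R^3$, put
$$M_\xi(v)=\operatorname{med}(v)+\sum_i\xi_i\big(v_i-\operatorname{med}(v)\big).$$
Given $h\in\mathbb R^3_{\ge0}$, let $\xi^j=\xi+h-2h_je_j$. Then
$$M_\xi=\operatorname{mid}\big(M_{\xi^1},M_{\xi^2},M_{\xi^3}\big). \tag{6}$$
To see this, put $a_i=h_i(v_i-\operatorname{med}v)$. Then $M_{\xi^j}=M_\xi+\sum_ia_i-2a_j$. The median of the $a_i$ is $0$, so $2\operatorname{mid}(a)=\sum_ia_i$, which gives (6).

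We show that a circuit computes $M_\xi$ whenever all $\xi_i>0$ and $w=1-\sum_i\xi_i>0$. The lemma is the case $\xi=(\delta/3)\mathbf 1$. We use the potential $\Phi(\xi)=\xi_1\xi_2\xi_3/w$.

If $\Phi(\xi)\ge1$, then every $\xi_i\ge w$. Take $h=w\mathbf 1$. Each $\xi^j$ is then a probability vector, so each $M_{\xi^j}$ is a linear rule. Two-input gates compute these, and (6) gives $M_\xi$.

Otherwise, put
$$\alpha_i=\frac{w}{\xi_i+w},\qquad\beta_i=1-\alpha_i,\qquad h_i=\frac{\xi_i\alpha_i}6=\frac{w\beta_i}6.$$
Fix $j$, and let $\sigma_j=-1$ and $\sigma_i=1$ for $i\ne j$. Passing from $\xi$ to $\xi^j$ multiplies $\xi_i$ by $1+\sigma_i\alpha_i/6$ and multiplies $w$ by $1-\sum_i\sigma_i\beta_i/6$. All four numbers stay positive. Since $\log(1+y)\ge y-y^2$ and $-\log(1-y)\ge y$ for $|y|\le1/2$,
$$\log\Phi(\xi^j)-\log\Phi(\xi)\ \ge\ \frac16\sum_i\sigma_i(\alpha_i+\beta_i)-\frac3{36}\ =\ \frac1{12}.$$
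So every branch of the recursion (6) reaches $\Phi\ge1$ within $\lceil12\log(1/\Phi(\xi))\rceil$ steps. ∎

**Proof of Lemma 5.3.** Write $F^\circ=F-\bar v$, and let $\mathcal C$ be the set of all $J^\circ$ such that a circuit computes $J$. This set is convex and contains $0$.

It also satisfies
$$J^\circ\in\mathcal C\ \Longrightarrow\ -J^\circ/(k-1)\in\mathcal C. \tag{7}$$
Indeed, replace each input $v_i$ of the circuit by the mean of the other labels, which is $\bar v-(v_i-\bar v)/(k-1)$. By (2), the output becomes $\bar v-J^\circ(v)/(k-1)$.

Call $F$ *good* if $\lambda F^\circ\in\mathcal C$ for all $0\le\lambda<1$. Linear rules are good. By Lemma 4.2, it suffices to show that $M=\operatorname{med}(A,B,C)$ is good when $A,B,C$ are.

Apply the circuit for $\operatorname{med}_\eta$ to $\bar v+\lambda A^\circ$, $\bar v+\lambda B^\circ$ and $\bar v+\lambda C^\circ$. This gives
$$(1-\eta)\lambda M^\circ+\eta J^\circ\in\mathcal C,\qquad\text{where }J^\circ=\tfrac\lambda3(A^\circ+B^\circ+C^\circ)\in\mathcal C.$$
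Average this with the element $-J^\circ/(k-1)$ from (7), in the proportion $1:(k-1)\eta$. The terms in $J^\circ$ cancel, leaving
$$\frac{(1-\eta)\lambda}{1+(k-1)\eta}\,M^\circ\in\mathcal C.$$
The coefficient can be made arbitrarily close to $1$, and convexity gives all smaller nonnegative coefficients. ∎

**Proof of Lemma 5.5.** Let $q$ be a probability vector with positive entries. We first build circuits that are exact on small parts of $K$. We then combine them so that the output depends only on circuits that are exact at the current input.

*Local circuits.* Fix $v^*\in K$, and index the labels so that $v_1^*$ is largest and $v_k^*$ is smallest. Let $0<\tau<q_k$. For a probability vector $q'$ near $q$, put
$$y_j=\frac{\tau v_k+\sum_{i\le j}q_i'v_i}{\tau+\sum_{i\le j}q_i'}\quad(1\le j<k),\qquad y_k=q'\cdot v.$$
This is a *chain* of $k$ two-input gates. The gate $y_1$ averages $v_1$ and $v_k$, and for $j\ge2$ the gate $y_j$ averages $y_{j-1}$ and $v_j$.

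At $(q',v)=(q,v^*)$, the first and last gates have unequal inputs. For $1<j<k$, the value $y_{j-1}$ is strictly decreasing in $\tau$, so it equals $v_j^*$ for at most one $\tau$. Fix $\tau$ avoiding these values. Then the two inputs of every gate are bounded apart for $(q',v)$ in a neighborhood of $(q,v^*)$.

Cover $K$ by finitely many of the resulting neighborhoods, and take a Lebesgue number of the cover. We obtain $\gamma,\eta>0$ and $0<r\le1$ with the following property. For each $w\in K$, some chain computes $(q+\eta w)\cdot v$, and the true inputs of each of its gates differ by at least $\gamma$ whenever $v\in K$ and $\|v-w\|_2\le r$. By oddness, this also holds when $\|v+w\|_2\le r$.

In a $\rho$-run, each gate is within $\rho$ of its exact evaluation. By (4), all values in the chain are within $k\rho$ of their true values. Suppose $(2k+2)\rho<\gamma$. If $v$ is within $r$ of $w$ or $-w$, the inputs of each gate then differ by more than $2\rho$, so the whole chain is exact.

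*The combined circuit.* Choose a finite set $W=-W\subset K$ that comes within $r/2$ of every point of $K$. Build the chain for each $w\in W$, and feed all their outputs to one uniform gate.

Let $v\in K$ and $S(v)=\max_{w\in W}w\cdot v$. Since $w\cdot v=2-\|v-w\|_2^2/2$, we have $S(v)\ge2-r^2/8$, and a maximizing $w$ is within $r/2$ of $v$. In a $\rho$-run there are two kinds of chain.

- If $w$ is within $r$ of $v$ or $-v$, its chain outputs exactly $q\cdot v+\eta\,w\cdot v$. This includes the maximizers and minimizers of $w\cdot v$.
- Otherwise $|w\cdot v|<2-r^2/2\le S(v)-3r^2/8$, and its chain errs by at most $k\rho$.

Suppose also that $k\rho<3\eta r^2/8$. Then the largest and smallest inputs of the last gate are exactly $q\cdot v\pm\eta S(v)$. They differ by more than $2\rho$, so the last gate is exact and outputs $q\cdot v$. The conditions on $\rho$ do not depend on $v$, so $q\cdot v$ is firm.

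For small $a\in H$, the vector $q+a$ is again a positive probability vector. Hence $q\cdot v$ is robust. ∎

**Proof of Lemma 5.6.** Let $Z$ be the gate with lengths $d_1,\dots,d_r$ applied to robust rules $A_1,\dots,A_r$. For small $\eta>0$ and small $a\in H$, all the functions
$$B_{ibc}(v)=A_i(v)+a\cdot v+\eta d_i(v_b-v_c),\qquad1\le i\le r,\quad1\le b,c\le k,$$
are firm. Take a circuit witnessing this for each one, and feed their outputs to a new gate, giving $B_{ibc}$ the length $d_i$. For $z=Z(v)+a\cdot v$,
$$\max_{i,b,c}\frac{B_{ibc}-z}{d_i}=\max_i\frac{A_i-Z}{d_i}+\eta\operatorname{osc}(v),\qquad \max_{i,b,c}\frac{z-B_{ibc}}{d_i}=\max_i\frac{Z-A_i}{d_i}+\eta\operatorname{osc}(v).$$
These are equal by (5), so the true value of the new gate is $z$.

For small $\rho$, every $\rho$-run on $v\in K$ gives this gate exactly the inputs $B_{ibc}(v)$. Two of them differ by $2\eta d_1\operatorname{osc}(v)$, which is bounded away from $0$ on $K$. After decreasing $\rho$, the gate is therefore exact in every such run. ∎

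## D Proof of the Euclidean Theorem

We use the following known facts. Here $\infty$-harmonic is meant in the viscosity sense; see Aronsson, Crandall and Juutinen (2004).

- **(E1)** Labels on a finite nonempty set $Q\subset\mathbb R^d$ have a unique AMLE. It is bounded, has the same Lipschitz constant as the labels, and is $\infty$-harmonic off $Q$ (Peres et al., 2009, Theorem 1.4 and Section 1.5). Locally uniform limits of $\infty$-harmonic functions are $\infty$-harmonic.
- **(E2)** Let $U$ be open with nonempty compact boundary. If $u,w$ are bounded, continuous on $\overline U$ and $\infty$-harmonic in $U$, then $\sup_U(u-w)\le\max_{\partial U}(u-w)$ (Crandall, Gunnarsson and Wang, 2007).
- **(E3)** Let $u\ge0$ be $\infty$-harmonic in $U$. Along a curve in $U$ of length $\lambda$ at distance at least $r$ from $\partial U$, its value changes by a factor of at most $e^{\lambda/r}$ (Lindqvist and Manfredi, 1995; Aronsson, Crandall and Juutinen, 2004).
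- **(E4)** Let $u\ge0$ be Lipschitz on the closed unit ball, $\infty$-harmonic inside, and at least $1$ on a boundary cap of radius $\delta\le1$. Then $u(0)\ge c_0\delta^{1/3}$ for an absolute constant $c_0>0$ (Peres et al., 2009, Theorem 1.5).

**Proof of Theorem 6.1.** *The value at infinity.* Let $u$ be the AMLE from a colored finite set $Q$. For large $r$, let $m(r)$ and $M(r)$ be its minimum and maximum on $|x|=r$. By (E2), $m(r)\le u\le M(r)$ outside this sphere. So $m$ is nondecreasing and converges. Applying (E3) to $u-m(r)$ along the sphere of radius $2r$ gives
$$M(2r)-m(r)\le e^{2\pi}\big(m(2r)-m(r)\big)\longrightarrow0.$$
Thus $u$ has a limit $\Lambda_Q(v)$ at infinity. By (E2), $\Lambda_Q$ is a rule. It is unchanged by similarities of $\mathbb R^d$.

Let $\mathcal A$ be the closure of the set of rules $\Lambda_Q$. One point gives a projection. Two points of different colors give a symmetric two-input rule, which by (2) is the midpoint. We check the other two hypotheses of Theorem 4.3.

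*Composition.* Let $P$ be colored by $c:P\to\{1,\dots,r\}$, and let $Q_1,\dots,Q_r$ be colored by $\{1,\dots,k\}$. For small $\eta>0$, put
$$P_\eta=\bigcup_{a\in P}\big(a+\eta Q_{c(a)}\big),$$
with colors inherited from the $Q_i$. Fix $v$. Let $u_\eta$ and $u_i$ be the AMLEs from $P_\eta$ and $Q_i$, and let $w$ be the AMLE from $P$ with labels $w(a)=\Lambda_{Q_{c(a)}}(v)$.

By (E1), the functions $x\mapsto u_\eta(a+\eta x)$ are uniformly bounded and uniformly Lipschitz. Any locally uniform limit as $\eta\to0$ has the labels of $Q_{c(a)}$ and is $\infty$-harmonic elsewhere. By (E2), it equals $u_{c(a)}$.

Given $\epsilon'>0$, choose $R$ so that every $Q_i$ lies in $|x|<R$ and $|u_i-\Lambda_{Q_i}(v)|<\epsilon'$ on $|x|=R$. For small $\eta$, we then have $|u_\eta-w|<2\epsilon'$ on all the spheres $|x-a|=\eta R$. By (E2), the same bound holds outside them. Hence
$$\Lambda_{P_\eta}\longrightarrow\Lambda_P(\Lambda_{Q_1},\dots,\Lambda_{Q_r}).$$
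Together with (4), this shows that $\mathcal A$ is closed under composition.

*Nonlinearity.* Give distinct colors to the $N$ points
$$a_i=(-\sin(\pi i/N),\cos(\pi i/N),0,\dots,0),\qquad1\le i\le N.$$
They are at least $2/N$ apart. So the AMLE $u$ of the labels $e_i$ is nonnegative, and is at least $1/2$ within distance $1/N$ of $a_i$. By (E4), $u(0)\ge c_0N^{-1/3}/2$.

Any point of the sphere $|x|=2$ can be reached from $0$ by going to $(2,0,\dots,0)$ and then along that sphere. This curve has length at most $2+2\pi$ and stays at distance at least $1$ from all the labeled points. By (E3) and (E2),
$$\Lambda_Q(e_i)\ge\tfrac12c_0e^{-2-2\pi}N^{-1/3}.$$
For large $N$ these values sum to more than $1$, so $\Lambda_Q$ is not linear.

Theorem 4.3 now gives a colored set $Q$ with $\|\Lambda_Q-F\|\le\epsilon/2$. As $|x|\to\infty$, the rules $v\mapsto u(x)$ converge to $\Lambda_Q$ pointwise, and hence uniformly on $[0,1]^k$. Shrinking $Q$ toward the origin completes the proof. ∎

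## E Hardness Proofs

**Proof of Theorem 7.1.** Evaluating a monotone Boolean circuit is P-complete (Goldschlager, 1977). Given one with $S$ gates, write AND as $\operatorname{med}(0,a,b)$ and OR as $\operatorname{med}(1,a,b)$. Replace each median by the circuit of Lemma 4.1, using the uniform three-input gate and $N=O(\log S)$.

By (4), we obtain a circuit of $s=O(S\log^3S)$ uniform gates on the terminals $0$ and $1$ whose output is within $1/6$ of the Boolean value. Apply Lemma 3.2 with $L_j=L^j$, where $L$ is a power of two, polynomial in $s$, that makes the additional error at most $1/6$. This logspace construction proves part 1.

For part 2, take the same circuit with $p=\infty$, and let $\operatorname{val}(y)\in[0,1]$ be the true value of node $y$. We use shifted copies of the circuit, so that slowly growing lengths suffice. Put $h=2s$ and $B=2sh+1$, and build a graph as follows.

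- Start with a path of unit edges on the vertices $0,\dots,B$. Its ends are the terminals, temporarily labeled $0$ and $B$.
- For each circuit input $b\in\{0,1\}$ and each $|i|\le s$, let $(b,i)$ denote the path vertex $(s+i)h+b$.
- For each gate $z_j$ and each $|i|\le s-j$, add a vertex $(z_j,i)$. For each input $y$ of $z_j$, join it to $(y,i-1)$ and $(y,i+1)$ by edges of length $h+2j$.

Let $u$ be the identity on the path, and let $u(z_j,i)=(s+i)h+\operatorname{val}(z_j)$. We check (3).

Among the input edges of $(z_j,i)$, the steepest ascent and the steepest descent both equal $(h+D)/(h+2j)$, where $D\ge0$ is half the range of the true inputs of $z_j$. An edge to a copy of a later gate has absolute gradient at most
$$\frac{h+1}{h+2j+2}\le\frac h{h+2j},$$
because $2j\le h$. So (3) holds at $(z_j,i)$. The same bound with $j=0$ gives (3) at the inner path vertices. Hence $u$ is the lex-minimizer.

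Subdivide to obtain an unweighted graph with $O(s^3)$ vertices, and divide the labels by $B$. An estimate of the value at $(z_s,0)$ with error below $1/(3B)$ determines the Boolean value. Finally, attach polynomially many leaves to a terminal so that $n^{-\epsilon}<1/(3B)$. ∎

**Proof of Theorem 7.2.** We reduce from the problem of deciding whether a graph $\Gamma$ has a vertex cover of size $b$. We may assume that $\Gamma$ has an edge and $1\le b\le|V(\Gamma)|$. Make a terminal labeled $0$ for each vertex of $\Gamma$. Add $B$ terminals labeled $0$ and $B$ labeled $1$, where $B$ is the least power of two that is at least $6b$. Compute the means $c_0$ and $c_1$ of these two groups by midpoint gates.

Let $f$ be the AND, over the edges of $\Gamma$, of the OR of the two endpoint labels. Implement AND and OR as $\operatorname{med}(c_0,\cdot,\cdot)$ and $\operatorname{med}(c_1,\cdot,\cdot)$.

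If there is a cover of size $b$, flipping its labels gives $f=1$. If there is none, any $b$ flips leave some edge uncovered and move $c_0$ and $c_1$ by at most $1/6$. Then $f\le1/6$ by (4). As in the previous proof, Lemmas 4.1 and 3.2 give in polynomial time a graph whose response is within $1/6$ of $f$. ∎

**Proof of Theorem 7.3.** We iterate a tent map, as Telgarsky (2016) does for neural networks. Put
$$D=v_3-v_1,\qquad X_0=2v_2-v_1-v_3,\qquad X_{i+1}=4\operatorname{mid}(X_i,-X_i,-D)+D.$$
On the segment, $D=1$, $X_0=2t-1$ and $X_{i+1}=2|X_i|-1$. So $X_j$ alternates between $1$ and $-1$ at the multiples of $2^{-j}$.

Let $c_i=5^{-i}/6$. We compute the four functions $\bar v\pm c_iX_i$ and $\bar v\pm c_iD$ by induction. For $i=0$ they are linear rules. Each further level takes six gates, since
$$\bar v\pm c_{i+1}X_{i+1}=\tfrac45\operatorname{mid}\big(\bar v+c_iX_i,\ \bar v-c_iX_i,\ \bar v\mp c_iD\big)+\tfrac15(\bar v\pm c_iD),$$
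$$\bar v\pm c_{i+1}D=\tfrac45\bar v+\tfrac15(\bar v\pm c_iD).$$
By Lemma 3.2, a graph with $O(j)$ vertices has a response $F$ with $\|F-\bar v-c_jX_j\|<c_j$. The function $F-\bar v$ then alternates in sign at $2^j+1$ points of the segment. So $F$ has at least $2^j$ affine parts there. ∎
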